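\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\operatorname{E}}
\newcommand{\dtv}{d_{\rm TV}}

\title{\large\bf One Happiness Is Enough: Proving the Craiu--Meng Bound\\
for L-lag Coupling without Control Variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
L-lag coupling turns the meeting time of two Markov chains into a bound on
their total variation distance from the target. Craiu and Meng lowered this
bound by adding control variates to an unbiased estimator and optimizing
their coefficients. We give a short proof of their theorem that uses no
estimator, no control variates, and no optimization. The first term of their
bound shows that the bound either equals the earlier one, which is a
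telescoping sum, or is at least one. Its two expressions in terms of medians
follow by counting the points of an interval. The proof needs weaker
assumptions than the original, and it shows that the two bounds coincide
whenever either is below one. We also show that, once capped at one, they
cannot be improved using only the distribution of the rescaled meeting time.
\end{quotation}

\section{If a Bound Reaches One, There Is Nothing to Prove}

\subsection{L-lag Coupling -- How Far from the Target?}

\citet{glynn2014} removed the initialization bias of Markov chain estimators
by coupling a chain with a time-shifted copy of itself, and \citet{jacob2020}
made the idea practical for Markov chain Monte Carlo. In the version of
\citet{biswas2019}, two chains $\{X_t\}$ and $\{Y_t\}$ share their marginal
distributions $\pi_t$ and their target $\pi$. They are coupled so that
$X_t=Y_{t-L}$ from a random time $\tau$ onward, where $L\ge1$ is a fixed lag.
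Then, for every $k\ge0$,
\begin{equation}\label{eq:bjv}
\dtv(\pi_k,\pi)\le \E[J],\qquad\text{where}\quad
J=J_{k,L}=\max\Big\{0,\Big\lceil\frac{\tau-L-k}{L}\Big\rceil\Big\}.
\end{equation}
The right-hand side can be estimated by simulating meeting times, which makes
\eqref{eq:bjv} a useful convergence diagnostic.

\subsection{Control Variates -- A Smaller Bound?}

Under the same assumptions, \citet{craiu2022} proved that
\begin{equation}\label{eq:cm}
\dtv(\pi_k,\pi)\le B_{k,L},\qquad\text{where}\quad
B_{k,L}=\sum_{j\ge1}\min\{\Pr(J\ge j),\Pr(J\le j)\}.
\end{equation}
Because $\E[J]=\sum_{j\ge1}\Pr(J\ge j)$, we have $B_{k,L}\le\E[J]$. Their
Theorem~1 gives three further expressions for this bound, and their Theorem~2
says when it equals $\E[J]$. (We use the numbering of the arXiv version.)

Their proof starts from an unbiased estimator of $\int h\,d\pi$ and subtracts
the control variate $\sum_{j\ge1}\eta_j[h(X_{k+jL})-h(Y_{k+jL})]$. It regroups
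the resulting series, bounds it term by term, and minimizes over the random
sequence $\{\eta_j\}$. The expression involving the median of $J$ then takes a
three-part decomposition, two double sums, and a separate treatment of a zero
median. Later accounts cite \eqref{eq:cm} as an improvement of \eqref{eq:bjv}
\citep[e.g.,][]{kelly2021,atchade2024}, and we know of no other proof.

\subsection{The First Term -- A Shorter Way?}

In their Ising experiment, \citet[Section~4.2]{craiu2022} saw a gain over
\eqref{eq:bjv} only where both bounds were above one. Our main observation is
that, for every chain and every coupling, a gain forces $B_{k,L}\ge1$. This
takes one line to check. Since a total variation distance is at most one,
\eqref{eq:cm} follows.

Section~\ref{sec:proof} proves \eqref{eq:cm} and both theorems from first
principles. Section~\ref{sec:ex} gives two illustrations.
Section~\ref{sec:sharp}, on which the proof does not depend, takes up the
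closing question of \citet{craiu2022}, whether their bound can be improved.

\section{The Same Theorems without Control Variates}\label{sec:proof}

\subsection{L-lag Coupling: Three Conditions and a Telescoping Sum}

Fix integers $k\ge0$ and $L\ge1$, and let
$\dtv(\pi_k,\pi)=\sup_A|\pi_k(A)-\pi(A)|$. We assume only that
\begin{itemize}
\item[(A)] $X_t$ and $Y_t$ both have distribution $\pi_t$, for every $t\ge0$;
\item[(B)] $\pi_t(A)\to\pi(A)$, for every measurable set $A$;
\item[(C)] $X_t=Y_{t-L}$ for all $t\ge\tau$, where $\tau\ge L$ is a random
integer with finite mean.
\end{itemize}
These follow from the conditions of \citet{biswas2019}, adopted by
\citet{craiu2022}, which also require the Markov property and a geometric tail
for $\tau$.

For $j\ge1$, the definition of $J$ gives
\begin{equation}\label{eq:event}
\{J\ge j\}=\{\tau>k+jL\},
\end{equation}
and outside this event $X_{k+jL}=Y_{k+(j-1)L}$. Hence, for every $A$,
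\[
|\pi(A)-\pi_k(A)|\le\sum_{j\ge1}\big|\pi_{k+jL}(A)-\pi_{k+(j-1)L}(A)\big|
\le\sum_{j\ge1}\Pr(J\ge j)=\E[J].
\]
The left-hand side is also at most one, so
\begin{equation}\label{eq:cap}
\dtv(\pi_k,\pi)\le\min\{1,\E[J]\}.
\end{equation}
This derivation of \eqref{eq:bjv} is known. It is sketched by
\citet[Section~2.1]{biswas2019} and given by \citet[Section~3.1]{atchade2024}.

\subsection{Deriving the Bound from Its First Term}\label{sec:first}

For $j\ge0$, write
\[
p_j=\Pr(J=j),\qquad u_j=\min\{\Pr(J\ge j),\Pr(J\le j)\},
\]
so that $B_{k,L}=\sum_{j\ge1}u_j$ and $u_j\ge p_j$.

\medskip
\noindent{\it Case 1: $\Pr(J\ge1)\le\Pr(J\le1)$.} As $j$ grows, $\Pr(J\ge j)$
does not increase and $\Pr(J\le j)$ does not decrease. Thus $u_j=\Pr(J\ge j)$
for all $j\ge1$, and $B_{k,L}=\E[J]$.

\medskip
\noindent{\it Case 2: $\Pr(J\ge1)>\Pr(J\le1)$.} Now $u_1=\Pr(J\le1)$, and so
\begin{equation}\label{eq:key}
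B_{k,L}\ge\Pr(J\le1)+\sum_{j\ge2}p_j=1.
\end{equation}

\noindent In both cases $B_{k,L}\ge\min\{1,\E[J]\}$. By \eqref{eq:cap}, this
proves the Craiu--Meng bound \eqref{eq:cm}.

\subsection{Rewriting and Comparing the Bounds}

Let $\tilde J=J-\xi$, where $\xi\sim{\rm Bernoulli}(1/2)$ is independent of
$J$. Let $m$ and $\tilde m$ be the smallest integer medians of $J$ and
$\tilde J$, and put $S_{k,L}=\max\{\Pr(J>m),\Pr(J<m)\}$. By the definition of
a median, $S_{k,L}\le1/2$.

\begin{theorem}[Craiu and Meng]\label{th:main}
Under (A)--(C), we have $\dtv(\pi_k,\pi)\le B_{k,L}$, and
\begin{align}
B_{k,L}&=\E|\tilde J-\tilde m|+\Pr(J>0)-\tfrac12\label{eq:f1}\\
&=\E|J-m|+\Pr(J>0)-S_{k,L}\label{eq:f2}\\
&=\tfrac12\sum_{j\ge1}\Big[1-\big|\Pr(\tau>k+(j+1)L)+\Pr(\tau>k+jL)-1\big|\Big]
\nonumber\\
&\qquad+\tfrac12\Pr(\tau>k+L).\label{eq:f3}
\end{align}
\end{theorem}

\begin{proof}
The inequality was proved in Section~\ref{sec:first}. For the identities, note
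that if $c$ is a median of a random variable $Z$ and $x\ne c$, then
\begin{equation}\label{eq:between}
\min\{\Pr(Z\ge x),\Pr(Z\le x)\}=\Pr(x\text{ lies between $Z$ and $c$}),
\end{equation}
where ``between'' includes the endpoints. Indeed, if $x>c$, then
$\Pr(Z\ge x)\le1/2\le\Pr(Z\le x)$, so both sides equal $\Pr(Z\ge x)$. The case
$x<c$ is symmetric.

Between $J$ and $m$ lie exactly $|J-m|$ integers other than $m$, all of them
nonnegative. Summing \eqref{eq:between} over the integers $j\ge0$ with
$j\ne m$ therefore gives
\[
u_0+B_{k,L}-u_m=\E|J-m|.
\]
This is \eqref{eq:f2}, because $u_0=p_0$ and $u_m=1-S_{k,L}$.

Next, let $s_j=\Pr(\tilde J\ge j)=\frac12[\Pr(J\ge j)+\Pr(J\ge j+1)]$. Then
$\Pr(J\ge j)=s_j+p_j/2$ and $\Pr(J\le j)=1-s_j+p_j/2$, so
\begin{equation}\label{eq:half}
u_j-\tfrac12p_j=\min\{s_j,1-s_j\}=\tfrac12\big[1-|2s_j-1|\big].
\end{equation}
Summing over $j\ge1$ and using \eqref{eq:event} gives \eqref{eq:f3}.

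Finally, by \eqref{eq:between}, the middle term of \eqref{eq:half} is the
probability that $j-\frac12$ lies between $\tilde J$ and $\tilde m$. Since
$\tilde J,\tilde m\ge-1$, this happens for exactly $|\tilde J-\tilde m|$
integers $j\ge0$. Summing over $j\ge0$ gives
$p_0+B_{k,L}-\frac12=\E|\tilde J-\tilde m|$, which is \eqref{eq:f1}.
\end{proof}

The algebra in \eqref{eq:half} is also used by \citet{craiu2022}, and they too
write $|\tilde J-\tilde m|$ as a sum of indicators. The saving in this part
comes from the elementary identity \eqref{eq:between}, which yields both median
formulas without a minimization or a special case.

The two cases of Section~\ref{sec:first} also compare the bounds. The first
assertion below is Theorem~2 of \citet{craiu2022}. The inequality
$B_{k,L}\ge1$ and its consequence \eqref{eq:same} appear to be new.

\begin{theorem}\label{th:compare}
Under (A)--(C), $B_{k,L}=\E[J]$ if and only if $2p_0\ge1-p_1$. Otherwise
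$1\le B_{k,L}<\E[J]$. In particular, we always have
\begin{equation}\label{eq:same}
\min\{1,B_{k,L}\}=\min\{1,\E[J]\}.
\end{equation}
\end{theorem}

\begin{proof}
The condition says that $1-p_0\le p_0+p_1$, which is Case~1. In Case~2, we have
\eqref{eq:key}, and $B_{k,L}<\E[J]$ because $u_j\le\Pr(J\ge j)$ for all $j$,
with strict inequality at $j=1$.
\end{proof}

\noindent{\it Remark 1:} Dropping the control variates loses none of the bounds
they produce. For coefficients $\{\eta_j\}$ independent of $\tilde J$,
\citet[equation~(2.7)]{craiu2022} bound $\dtv(\pi_k,\pi)$ by
\[
\sum_{j\ge1}\E\big|1_{\{j\le\tilde J\}}-\eta_j\big|+\tfrac12\Pr(J>0).
\]
The $j$th term is $\E[s_j|1-\eta_j|+(1-s_j)|\eta_j|]\ge\min\{s_j,1-s_j\}$, with
equality when $\eta_j=1_{\{s_j>1/2\}}=1_{\{j\le\tilde m\}}$. By
\eqref{eq:half}, the smallest of these bounds is $B_{k,L}$, so all of them
follow from Theorem~\ref{th:main}.

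\medskip
\noindent{\it Remark 2:} The proof of \eqref{eq:same} applies to any
distribution on the nonnegative integers with finite mean, including the
empirical distribution of simulated values of $J$. Thus the plug-in estimates of
the two bounds also agree once capped at one. None of this bears on the other
use of control variates in \citet{craiu2022}, which is to reduce the variance of
unbiased estimators.

\section{Two Illustrations}\label{sec:ex}

\subsection{A Large Gap between the Bounds: The Constant Case}

Suppose that $J=n$ almost surely, where $n\ge2$. Then $u_n=1$ and all other
$u_j$ vanish, so $B_{k,L}=1$ while $\E[J]=n$. Hence the gap between the bounds
can be arbitrarily large, and \eqref{eq:key} can hold with equality.

\subsection{Where the Bounds Are Informative: The Geometric Case}

Suppose that $\Pr(\tau\ge L+i)=q^i$ for $i\ge0$, where $0<q<1$. Then
$\Pr(J\ge j)=q^{k+1+(j-1)L}$ for $j\ge1$, and $\E[J]=q^{k+1}/(1-q^L)$. The
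bounds differ exactly when $q^{k+1}(1+q^L)>1$. In that event \eqref{eq:key} is
strict, because $J$ has mass on both sides of $2$ and so $u_2>p_2$.
Consequently, the two bounds are nonvacuous for exactly the same values of
$(q,k,L)$. This corrects a comment in \citet[Section~4.1]{craiu2022} that
$B_{k,L}$ is nonvacuous over a larger range.

\section{Is There Anything Left to Gain?}\label{sec:sharp}

\citet[Section~5]{craiu2022} ask whether a better bound exists without
additional conditions. Both $\E[J]$ and $B_{k,L}$ depend only on the
distribution of $J$. Among all bounds of this kind, the common value in
\eqref{eq:same} is the best possible.

\begin{theorem}\label{th:sharp}
Fix $k\ge0$, $L\ge1$, and a distribution $\{p_j,j\ge0\}$ with finite mean
$\mu$. There are two coupled copies of a Markov chain satisfying (A)--(C), with
$\tau=\min\{t\ge L:X_t=Y_{t-L}\}$, for which $J_{k,L}$ has distribution
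$\{p_j\}$ and $\dtv(\pi_k,\pi)=\min\{1,\mu\}$.
\end{theorem}

\begin{proof}
Because $1-p_0\le\min\{1,\mu\}\le\mu$, there is a $\theta\in[0,1]$ with
\[
\theta\mu+(1-\theta)(1-p_0)=\min\{1,\mu\}.
\]
Define a random pair $(U,V)$ as follows. For each $j\ge1$, put mass
$\theta p_j$ on each of the $j$ pairs
\[
(2,1),\ (3,2),\ \ldots,\ (j,j-1),\ (1,j),
\]
and add mass $(1-\theta)p_j$ to $(j,j)$. (For $j=1$, the list is just $(1,1)$.)
These masses total $\min\{1,\mu\}$, and we put the rest on $(0,0)$. In each
list, both coordinates run once through $1,\ldots,j$, so $U$ and $V$ have the
same distribution.

Start the chains at $X_0=k+LU$ and $Y_0=k+LV$, and let both move by
$x\mapsto\max\{x-1,0\}$. Then (A) and (B) hold with $\pi$ the point mass at
zero, and the lagged chains stay together once they meet. Since $Y_k=LV$,
\[
\dtv(\pi_k,\pi)=\Pr(V>0)=\min\{1,\mu\}.
\]
Also, $X_{k+L}=L\max\{U-1,0\}$. If $(U,V)$ is $(0,0)$ or has the form
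$(i+1,i)$, then $X_{k+L}=Y_k$, so $J=0$. If $(U,V)$ is $(1,j)$ or $(j,j)$ with
$j\ge1$, then $X_{k+L}<Y_k=jL$. The lagged chains then first meet when $Y$
reaches zero, so $\tau=k+(j+1)L$ and $J=j$. This happens with probability
$\theta p_j+(1-\theta)p_j=p_j$. Finally, $\tau\le k+(J+1)L$, which gives (C).
\end{proof}

The last inequality also shows that $\tau$ has a geometric tail whenever
$\{p_j\}$ does, so imposing that condition does not help. The construction uses
dependent starting points, as permitted in \citet[Algorithm~1]{atchade2024}.
Theorem~\ref{th:sharp} leaves open what can be gained from more information,
such as independence of the starting points, the meeting times for several
lags, or the states visited before the chains meet.

\end{document}
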